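# When Do Looped Transformers Learn Multi-step Gradient Descent? A Linear Threshold in the Context Length

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention layer looped $L$ times can run $L$ steps of preconditioned gradient descent on a regression problem given in context. Whether training finds the right preconditioner has been understood mainly for isotropic data or extremely long contexts. We show that the answer changes when the context length $n$ is of the order of the dimension $d$.

If $n\ge 20d+O(L)$, the population loss is star-shaped on the symmetric matrices. For every data covariance $\Sigma^*$ and every symmetric initialization, gradient flow then converges to an exact multiple of ${\Sigma^*}^{-1}$. The factor $20$ cannot be replaced by any number below $1$: at each fixed ratio $n/d<1$, all sufficiently deep models have, in high dimension, spurious local minima with excess loss $\Omega(d)$. For very short contexts the parity of $L$ decides. Symmetric spurious minima exist when $L$ is even, while every symmetric initialization succeeds when $L$ is odd. Finally, the learned step size is asymptotically independent of $L$ and equals the optimal constant step size, which explains why extra loops help at test time.

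## 1 Introduction

Transformers can be trained to solve regression problems presented in their prompt (Garg et al., 2022). A common explanation is that their layers carry out an iterative solver, and weights that implement gradient descent are known (von Oswald et al., 2023). The harder question is whether training finds such weights. For one linear attention layer it does (Ahn et al., 2023; Zhang et al., 2024), but one layer takes only one step.

Gatmiry et al. (2024) opened the multi-step case by tying the weights across layers. They locate the optimal preconditioner near ${\Sigma^*}^{-1}$ when $n\ge 64L^2d^4\,16^L$. For $\Sigma^*=I$, they show that gradient flow lowers the loss to $16^{L+1}Ld/\sqrt n$. These guarantees take effect only for contexts so long that a single step, whose loss is at most $d(d+1)/n$, is already accurate. Loops matter most when $n$ is comparable to $d$. Gatmiry et al. leave convergence open in that range and for $n<d$. They also ask for a description of the landscape, and for the reason that additional loops help at test time.

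There is a further obstacle. Their analysis rests on a trace formula for the loss (their Lemma 4.1), which treats the iteration matrix as if it were symmetric. The true loss has a second term, and this term is the source of all non-convexity on the symmetric matrices. So the basic question remains: *for which context lengths does training a looped Transformer find the optimal preconditioner?*

We answer this question up to a constant factor. Our contributions are the following.

- For all $n,d,L$, the best symmetric preconditioner is exactly a multiple of ${\Sigma^*}^{-1}$.
- For $n\ge20d+O(L)$, gradient flow converges to it from every symmetric initialization, including zero, for every $\Sigma^*$. We prove a gradient dominance inequality that holds all the way to the optimum.
- Global convergence fails for deep models as soon as $n/d$ is a constant below $1$. We construct spurious local minima in the full parameter space of Gatmiry et al.
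- For $n\ll d$, global convergence on the symmetric matrices holds for odd $L$, whereas even $L$ admits symmetric spurious minima.
- In high dimension the learned step size is $n/(n+d)+o(1)$ at every fixed training depth. Running more loops converges to the Bayes predictor at the best rate available to a constant step size.

## 2 Related Work

**Training looped Transformers.** Yang et al. (2024) found empirically that looped models learn iterative solvers. The closest work to ours is Gatmiry et al. (2024), whose model and data distribution we adopt. The idea of gradient dominance with exponent $(2L-1)/L$ is theirs. Huang et al. (2025) sharpen that analysis with Wishart concentration, reaching polynomially small loss for isotropic data and $n=d\,\mathrm{polylog}\,d$.

Bordelon et al. (2025) use the correct loss. They reduce isotropic training from zero to a scalar equation, and treat structured covariances in the long-context limit. Chen et al. (2026) analyze isotropic training near scalar initializations for models with two layers per loop. Xiao and Li (2026) study noisy labels with $n<d$ and an isotropic task prior. They find a two-loop local minimum on the boundary of the cone of nonnegative diagonal matrices. Our local minima are unconstrained and occur without noise.

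**Tools.** Inequality (★) below is called weak quasi-convexity (Hardt et al., 2018) or quasar-convexity (Hinder et al., 2020). The way we derive convergence from it is standard. The outlier eigenvalue behind our spurious minima is that of the spiked covariance model (Baik et al., 2005). Average-case analysis of first-order methods under the Marchenko–Pastur law appears in Pedregosa and Scieur (2020).

## 3 Preliminaries

### 3.1 Linear regression ICL setup

Let $\Sigma^*\succ0$. An in-context learning (ICL) instance consists of independent vectors $x_1,\dots,x_n,x_q\sim\mathcal N(0,\Sigma^*)$ and $w^*\sim\mathcal N(0,{\Sigma^*}^{-1})$ in $\mathbb R^d$, with labels $y_i={w^*}^\top x_i$. Write $X=[x_1,\dots,x_n]$ and $\Sigma=XX^\top/n$. We allow $n<d$. The operator norm is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the Frobenius inner product.

### 3.2 Linear looped Transformer

The model iterates

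$$Z^{(t+1)}=Z^{(t)}-\tfrac1nPZ^{(t)}\,\mathrm{diag}(I_n,0)\,{Z^{(t)}}^\top QZ^{(t)},$$

where

$$Z^{(0)}=\begin{bmatrix}X&x_q\\y^\top&0\end{bmatrix},\qquad Q=\begin{bmatrix}A&0\\0&0\end{bmatrix},\qquad P=\begin{bmatrix}0&0\\u^\top&1\end{bmatrix}.$$

Its prediction is $-Z^{(L)}_{d+1,n+1}$. By induction, the last row of $Z^{(t)}$ is $(y^\top-w_t^\top X,\,-w_t^\top x_q)$, where

$$w_0=0,\qquad w_{t+1}=w_t+A^\top\Sigma\,(w^*+u-w_t).\tag{1}$$

For $u=0$ this is preconditioned gradient descent on the least-squares objective.

### 3.3 Loss function on the weights

The population loss is $\mathcal L(A,u)=\mathbb E\,(w_L^\top x_q-{w^*}^\top x_q)^2$, and we set $\mathcal L(A)=\mathcal L(A,0)$. The zero predictor has loss $d$. Gradient flow trains all entries of $A$ and $u$. A *symmetric initialization* has $A=A^\top$ and $u=0$. The flow preserves both properties (Lemma 4.1).

| Result | Regime | Conclusion |
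|---|---|---|
| Theorem 3.1 | all $n,d,L$ | exact symmetric minimizer |
| Theorems 3.2, 3.3 | $n\ge20d+C_0L$, or $L$ odd and $d\ge C_Ln$ | convergence from every symmetric initialization |
| Theorem 3.4 | $d/n>1$, with $L$ or $d/n$ large | spurious local minima |
| Theorem 4.4 | $d/n\to\gamma\neq1$ | extrapolation to any number of loops |
| Theorem 4.5 | arbitrary well-conditioned contexts | loss exponentially small in $L$ |

### 3.4 Choice of the preconditioner

The whitened covariance $S={\Sigma^*}^{-1/2}\Sigma\,{\Sigma^*}^{-1/2}$ is a standard Wishart matrix. Let $a_*>0$ minimize the strictly convex function $a\mapsto\mathbb E\operatorname{tr}(I-aS)^{2L}$, and define

$$A^{\rm opt}=a_*{\Sigma^*}^{-1},\qquad \operatorname{gap}(A)=\mathcal L(A)-\mathcal L(A^{\rm opt}).$$

**Theorem 3.1 (The optimal solution).** *For all $n,d,L\ge1$, the pair $(A^{\rm opt},0)$ is the unique minimizer of $\mathcal L(A,u)$ over symmetric $A$ and all $u$. For symmetric $A$,*

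$$\operatorname{gap}(A)\ge(4d)^{1-L}\,\big\|{\Sigma^*}^{1/2}(A-A^{\rm opt}){\Sigma^*}^{1/2}\big\|_F^{2L}.$$

*If $n\ge d+L$, then $\mathcal L(A^{\rm opt})\le d\,(C(d+L)/n)^L$ for an absolute constant $C$.*

### 3.5 Convergence

Our main result is that the gradient always points away from the optimum.

**Theorem 3.2 (Star-shaped landscape).** *There are an absolute constant $C_0$ and constants $C_L$ with the following property. Suppose that either*

1. *$n\ge20d+C_0L$, or*
2. *$L$ is odd and $d\ge C_Ln$.*

*Then, for every $\Sigma^*$ and every symmetric $A$,*

$$\langle\nabla\mathcal L(A),\,A-A^{\rm opt}\rangle\ \ge\ \tfrac1{25}\operatorname{gap}(A).\tag{★}$$

In particular, $A^{\rm opt}$ is the only symmetric critical point.

**Theorem 3.3 (Gradient dominance and convergence).** *Assume either condition of Theorem 3.2, and let $\sigma=\lambda_{\min}(\Sigma^*)$. Every symmetric $A$ satisfies*

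$$\|\nabla\mathcal L(A)\|_F^2\ge\frac{\sigma^2}{2500\,d}\operatorname{gap}(A)^{(2L-1)/L}.$$

*From every symmetric initialization, gradient flow converges to $A^{\rm opt}$ exponentially fast, and*

$$\operatorname{gap}(A(t))\le\frac{25\,\|A(0)-A^{\rm opt}\|_F^2}{2t}.$$

*For $L\ge2$ we also have $\operatorname{gap}(A(t))\le\big(5000\,d/(\sigma^2t)\big)^{L/(L-1)}$.*

The next theorem shows that a context of length linear in $d$ is necessary in condition 1, and that the parity assumption is necessary in condition 2.

**Theorem 3.4 (Spurious minima).** *There are finite thresholds $L_0(\gamma)$ and $\gamma_0(L)$ with the following property. Fix $\gamma>1$ and $L\ge2$ such that $L\ge L_0(\gamma)$ or $\gamma\ge\gamma_0(L)$. Then there is $c>0$ such that, whenever $n\ge1/c$ and $|d/n-\gamma|\le c$, the following hold for every $\Sigma^*$.*

1. *The loss has a local minimum $(A^\circ,0)$ in $\mathbb R^{d\times d}\times\mathbb R^d$ with $\operatorname{gap}(A^\circ)\ge cd$.*
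2. *Gradient flow started in a neighborhood of $(A^\circ,0)$ never reaches a loss below $\mathcal L(A^\circ)$.*
3. *If $L$ is even, $A^\circ$ is symmetric and positive definite.*

**Remark.** The matrix $B^\circ={\Sigma^*}^{1/2}A^\circ{\Sigma^*}^{1/2}$ does not depend on $\Sigma^*$. For even $L$, the choice $\Sigma^*=B^\circ$ therefore gives a data distribution on which the identity initialization is trapped.

**Remark.** Our convergence theorems concern symmetric preconditioners, as does the analysis of Gatmiry et al. We do not claim that $A^{\rm opt}$ is optimal, even locally, among non-symmetric matrices. Continuity of the flow does give a weaker statement. Under Theorem 3.2, for each $\varepsilon>0$ the loss falls below $\mathcal L(A^{\rm opt})+\varepsilon$ from an open set containing all symmetric initializations.

## 4 Proof Ideas

Put $B={\Sigma^*}^{1/2}A^\top{\Sigma^*}^{1/2}$ and $M=I-BS$. We begin with the correct formula for the loss.

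**Lemma 4.1.** *We have $\mathcal L(A)=F(B):=\mathbb E\|M^L\|_F^2=T(B)+N(B)$, where*

$$T(B)=\mathbb E\operatorname{tr}M^{2L},\qquad N(B)=\tfrac12\,\mathbb E\|Y\|_F^2,\qquad Y=M^L-(M^L)^\top.$$

*The difference $\mathcal L(A,u)-\mathcal L(A)$ is a nonnegative quadratic form in $u$. Gradient flow preserves the set $\{A=A^\top,\ u=0\}$.*

The formula of Gatmiry et al. retains only $T$. Already for $L=1$ and symmetric $B$, the other term is $N=\big(d\operatorname{tr}B^2-(\operatorname{tr}B)^2\big)/n$.

For symmetric $B$, define

$$D=B-a_*I,\quad R=S^{1/2},\quad H=I-RBR,\quad H_*=I-a_*S,\quad \Delta=H-H_*=-RDR.$$

Then $T=\mathbb E\operatorname{tr}H^{2L}$ is convex in $B$. A dot will denote the derivative at $t=1$ along the ray $a_*I+tD$. Thus the left side of (★) is $\dot F=\dot T+\dot N$.

The plan for long contexts is to prove $|\dot N|<\dot T$. Expanding the $L$-th powers would lose a factor exponential in $L$. We instead compare both derivatives with the same quantity, $L\|H^{L-1}\Delta\|_F^2$, one prompt at a time.

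**Lemma 4.2 (The convex term).** *For any symmetric $H,H_*$ and $\Delta=H-H_*$,*

$$2\operatorname{tr}\big[(H^{2L-1}-H_*^{2L-1})\Delta\big]\ \ge\ \|H^{L-1}\Delta\|_F^2+\|H_*^{L-1}\Delta\|_F^2\ \ge\ 2(4d)^{1-L}\|\Delta\|_F^{2L}.$$

**Lemma 4.3 (The non-convex term).** *Fix $S$ with $\epsilon=\|H_*\|<1$. For every symmetric $B$ and every $L$,*

$$|\langle Y,\dot Y\rangle|\le\frac{4\epsilon^2}{1-\epsilon^2}\,L\,\|H^{L-1}\Delta\|_F^2.$$

*This remains true with any positive number in place of $a_*$.*

The factor $4\epsilon^2/(1-\epsilon^2)$ does not depend on $L$, $d$ or the size of $B$. It is below $1$ for typical prompts when $n\ge20d$. Atypical prompts are negligible once $n\ge C_0L$.

For $n<d$, we split $\mathbb R^d$ into the span of the examples and its complement. On the span we recover the long-context problem with $n$ and $d$ exchanged. The remaining cost comes from updates that leak into the complement. When $n\ll d$, a mode with iteration eigenvalue $x$ leaks an amount proportional to

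$$(x+x^2+\dots+x^L)^2.$$

For odd $L$ this function increases away from $0$. For even $L$ it vanishes again at $x=-1$, where consecutive steps cancel. For odd $L\geq3$ it has complex zeros, which only non-symmetric matrices can reach. Appendix B turns these additional zeros into local minima, and shows that at large depth they persist for every ratio $d/n>1$.

### 4.1 Generalization to more loops and other distributions

Let $\hat w=\mathbb E[w^*\mid X,y]$, which equals $w^*$ when $n\ge d$. Write $\|w\|_{\Sigma^*}^2=w^\top\Sigma^*w$.

**Theorem 4.4 (Extrapolation).** *Fix the training depth $L$, and let $n\to\infty$ with $d/n\to\gamma\in(0,\infty)\setminus\{1\}$. Then $a_*\to1/(1+\gamma)$. For each $\rho>2\sqrt\gamma/(1+\gamma)$, with probability tending to one, the model $(A^{\rm opt},0)$ satisfies*

$$\|w_k-\hat w\|_{\Sigma^*}\le\rho^k\,\|\hat w\|_{\Sigma^*}\qquad\text{for all loop counts }k\ge1.$$

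The nonzero spectrum of $S$ has limiting edges $\lambda_\pm=(1\pm\sqrt\gamma)^2$. So the learned step size is $2/(\lambda_-+\lambda_+)$, the classical optimal constant step size.

Since Lemmas 4.2 and 4.3 are deterministic, they also apply without Gaussian data.

**Theorem 4.5 (Arbitrary contexts).** *Let $X$ have any distribution with $\|S-I\|\le1/4$ almost surely. Let $w^*,x_q,X$ be independent, with $\mathbb E\,w^*{w^*}^\top={\Sigma^*}^{-1}$ and $\mathbb E\,x_qx_q^\top=\Sigma^*$. Then gradient flow on the restriction of $\mathcal L(A)$ to symmetric matrices satisfies*

$$\mathcal L(A(t))\le9L\,\mathcal L({\Sigma^*}^{-1})+\frac{5\,\|A(0)-{\Sigma^*}^{-1}\|_F^2}{2t},\qquad\text{and}\qquad \mathcal L({\Sigma^*}^{-1})\le d\,16^{-L}.$$

## 5 Conclusion

In high dimension, a deep looped Transformer learns the optimal symmetric preconditioner from every symmetric initialization when $n/d>20$, and can be trapped when $n/d<1$. We have not determined the exact constant between these values. Two other questions remain open: whether odd depth removes all symmetric spurious minima at every context length, and what happens for long contexts from strongly non-symmetric initializations.

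## References

- K. Ahn, X. Cheng, H. Daneshmand, S. Sra. Transformers learn to implement preconditioned gradient descent for in-context learning. NeurIPS, 2023.
- J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
- B. Bordelon, M. Letey, C. Pehlevan. Theory of scaling laws for in-context regression: depth, width, context and time. arXiv:2510.01098, 2025.
- X. Chen, H. Chen, Y. Xia, Y. Dong. Loop connections: improving in-context learning with layer-wise memory. arXiv:2612.48093, 2026.
- K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.
- S. Garg, D. Tsipras, P. Liang, G. Valiant. What can Transformers learn in-context? A case study of simple function classes. NeurIPS, 2022.
- K. Gatmiry, N. Saunshi, S. Reddi, S. Jegelka, S. Kumar. Can looped Transformers learn to implement multi-step gradient descent for in-context learning? arXiv:2410.08292, 2024.
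- M. Hardt, T. Ma, B. Recht. Gradient descent learns linear dynamical systems. *JMLR*, 2018.
- O. Hinder, A. Sidford, N. Sohoni. Near-optimal methods for minimizing star-convex functions and beyond. COLT, 2020.
- J. Huang, Z. Wang, J. Lee. Transformers learn to implement multi-step gradient descent with chain of thought. arXiv:2502.21212, 2025.
- V. Marchenko, L. Pastur. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.*, 1967.
- F. Pedregosa, D. Scieur. Acceleration through spectral density estimation. ICML, 2020.
- C. E. I. Redelmeier. Genus expansion for real Wishart matrices. *J. Theoret. Probab.*, 2011.
- J. von Oswald et al. Transformers learn in-context by gradient descent. ICML, 2023.
- H. Xiao, C. Li. When looping breaks benign overfitting: spectral sharpening and statistical overthinking in looped Transformers. arXiv:2612.33405, 2026.
- L. Yang, K. Lee, R. Nowak, D. Papailiopoulos. Looped Transformers are better at learning learning algorithms. ICLR, 2024.
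- R. Zhang, S. Frei, P. Bartlett. Trained Transformers learn linear models in-context. *JMLR*, 2024.

## Appendix A. The Star-Shaped Landscape and Convergence

We use three standard facts about the $d\times d$ Wishart matrix $S$ with $n$ samples.

**(W1)** (Davidson and Szarek, 2001.) With probability at least $1-2e^{-nt^2/2}$, the square roots of the nonzero eigenvalues of $S$ lie between $|1-\sqrt{d/n}|-t$ and $1+\sqrt{d/n}+t$.

**(W2)** (Marchenko and Pastur, 1967.) If $n\to\infty$ and $d/n\to\gamma$, then $\frac1d\operatorname{tr}S^k\to\int\lambda^k\,d\mu_\gamma$ in $L^1$. Here $\mu_0=\delta_1$. For $\gamma>0$, the measure $\mu_\gamma$ has an atom of mass $(1-1/\gamma)_+$ at $0$, and density $\sqrt{(\lambda_+-\lambda)(\lambda-\lambda_-)}/(2\pi\gamma\lambda)$ on $[\lambda_-,\lambda_+]$.

**(W3)** (Wick expansion; see Redelmeier, 2011.) For deterministic matrices $B_i$, the moment $\mathbb E\operatorname{tr}(B_1S\cdots B_kS)$ is a sum over pairings of the $2k$ Gaussian factors. Each pairing contributes

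$$n^{1-j}\prod_l\tfrac1n\operatorname{tr}W_l .$$

The integer $j\ge0$ and the words $W_l$ depend only on the pairing. Together the words use each $B_i$, or its transpose, exactly once. The only pairing with $j=0$ and a single word is the *trivial* one, which replaces every $S$ by $I$.

### A.1 The loss and its minimizer

**Proof of Lemma 4.1.** By (1),

$${\Sigma^*}^{1/2}(w^*-w_L)=M^L{\Sigma^*}^{1/2}w^*-(I-M^L){\Sigma^*}^{1/2}u.$$

Averaging over $x_q$ and $w^*$ gives

$$\mathcal L(A,u)=\mathbb E\|M^L\|_F^2+\mathbb E\|(I-M^L){\Sigma^*}^{1/2}u\|^2.\tag{2}$$

Expanding $\|Y\|_F^2$ gives $F=T+N$. The second term of (2) has zero gradient at $u=0$.

Rotation invariance of $S$ gives $F(OBO^\top)=F(B)$ for orthogonal $O$. Hence $\nabla F(B)$ commutes with every orthogonal matrix that commutes with $B$. For symmetric $B$, apply this to the sign changes in an eigenbasis of $B$. The gradient is diagonal in that basis, so it is symmetric. ∎

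**Proof of Lemma 4.2.** For real $x,y$, we have

$$2(x^{2L-1}-y^{2L-1})(x-y)=(x^{2L-2}+y^{2L-2})(x-y)^2+(x^{2L-2}-y^{2L-2})(x^2-y^2).$$

The last term is nonnegative. Also $x^{2L-2}+y^{2L-2}\ge2\cdot4^{1-L}(x-y)^{2L-2}$ by convexity.

Let $(h_i,v_i)$ and $(h'_j,v'_j)$ be orthonormal eigensystems of $H$ and $H_*$. Apply these inequalities to $(h_i,h'_j)$, and sum with weights $p_{ij}=(v_i^\top v_j')^2$. Since $v_i^\top\Delta v'_j=(h_i-h'_j)\,v_i^\top v_j'$, this gives the first inequality. The second follows from Jensen's inequality, because $\sum p_{ij}=d$ and $\sum p_{ij}(h_i-h_j')^2=\|\Delta\|_F^2$. ∎

**Proof of Theorem 3.1.** The matrix $\mathbb E[SH_*^{2L-1}]$ is a multiple of $I$, and its trace is zero by the definition of $a_*$. Hence $\mathbb E\operatorname{tr}(H_*^{2L-1}\Delta)=0$. As $\dot T=2L\,\mathbb E\operatorname{tr}(H^{2L-1}\Delta)$, Lemma 4.2 yields

$$\dot T\ \ge\ L\,\mathbb E\big(\|H^{L-1}\Delta\|_F^2+\|H_*^{L-1}\Delta\|_F^2\big)\ \ge\ 2L(4d)^{1-L}\|D\|_F^{2L}.\tag{3}$$

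The last step uses Jensen's inequality and

$$\mathbb E\|\Delta\|_F^2=(1+\tfrac1n)\operatorname{tr}D^2+\tfrac1n(\operatorname{tr}D)^2\ge\|D\|_F^2.$$

Apply (3) to $tD$ and integrate against $dt/t$ on $(0,1]$. Since $N\ge0$ and $N(a_*I)=0$, we obtain the lower bound on the gap. At $B=a_*I$, the quadratic form in (2) is a positive multiple of $\|u\|_{\Sigma^*}^2$, which proves uniqueness. Finally, $F(a_*I)\le d\,\mathbb E\|I-S\|^{2L}$, and integrating (W1) gives the last claim. ∎

We record one more consequence. The matrix $H_*$ is almost surely invertible, so $\mathbb E\|H_*^{L-1}\Delta\|_F^2$ is a positive definite quadratic form in $D$. Integrating the first inequality of (3) gives

$$\operatorname{gap}(A)\ge\mu\|A-A^{\rm opt}\|_F^2\quad\text{for some }\mu=\mu(n,d,L,\Sigma^*)>0.\tag{4}$$

### A.2 The learned step size

**Lemma A.1.** *Let $n\to\infty$ and $d/n\to\gamma\in[0,\infty)$. Suppose that $L$ is fixed, or that $\gamma<1$ and $L=o(n)$. Then $a_*\to1/(1+\gamma)$.*

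**Proof.** The number $a_*$ minimizes the convex function $\phi(a)=\big(\frac1d\mathbb E\operatorname{tr}(I-aS)^{2L}\big)^{1/(2L)}$. It suffices to show that $\phi$ converges pointwise to a function whose unique minimizer is $1/(1+\gamma)$. Passing to subsequences, we may assume that $L$ is constant or tends to infinity.

If $L$ is constant, (W2) gives $\phi(a)^{2L}\to\int(1-a\lambda)^{2L}d\mu_\gamma$. The limit is strictly convex, with derivative $-2L\int(1-a\lambda)^{2L-1}\lambda\,d\mu_\gamma$. The measure $\lambda\,d\mu_\gamma$ is symmetric about $1+\gamma$, so this derivative vanishes at $a=1/(1+\gamma)$.

If $L\to\infty$, then $\phi(a)\to\max_\pm|1-a\lambda_\pm|$. The lower bound follows from (W2) and monotonicity of $L^p$ norms. The upper bound follows by integrating (W1), since $L=o(n)$. The unique minimizer of the limit is $2/(\lambda_-+\lambda_+)=1/(1+\gamma)$. ∎

**Proof of Theorem 4.4.** The vector ${\Sigma^*}^{1/2}\hat w$ is the projection of ${\Sigma^*}^{1/2}w^*$ onto the range of $S$. By (1),

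$${\Sigma^*}^{1/2}(\hat w-w_k)=H_*^k\,{\Sigma^*}^{1/2}\hat w.$$

By Lemma A.1 and (W1), the norm of $H_*$ on that range is at most $\rho$ with probability tending to one. ∎

### A.3 Long contexts

**Proof of Lemma 4.3.** Here $S$ is invertible and $M=R^{-1}HR$. Let $s_i\in[1-\epsilon,1+\epsilon]$ be the eigenvalues of $a_*S$. In the corresponding eigenbasis,

$$Y_{ij}=(H^L)_{ij}\,\frac{s_j-s_i}{\sqrt{s_is_j}}.$$

The radial derivative of $H^L$ is $K=\sum_{k=0}^{L-1}H^k\Delta H^{L-1-k}$. Therefore

$$|\langle Y,\dot Y\rangle|=\Big|\sum_{i,j}(s_i-s_j)(H^L)_{ij}\Big(\frac1{s_j}-\frac1{s_i}\Big)K_{ij}\Big|\le\frac{2\epsilon}{1-\epsilon^2}\,\big\|[H_*,H^L]\big\|_F\,\|K\|_F.\tag{5}$$

We bound both norms in an eigenbasis $(h_i,v_i)$ of $H$. Weighted AM–GM and the symmetry of $\Delta$ give

$$\|H^k\Delta H^{L-1-k}\|_F^2=\sum_{i,j}h_i^{2k}h_j^{2(L-1-k)}\Delta_{ij}^2\le\|H^{L-1}\Delta\|_F^2.$$

Thus $\|K\|_F\le L\|H^{L-1}\Delta\|_F$.

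Since $H=H_*+\Delta$ is diagonal, the off-diagonal entries of $H_*$ and $\Delta$ are opposite. Put $o_i^2=\sum_{j\ne i}(H_*)_{ij}^2=\sum_{j\ne i}\Delta_{ij}^2$. By Cauchy–Schwarz in $\mathbb R^2$,

$$|h_i|\,o_i=\big|(H_*)_{ii}\,o_i+o_i\,\Delta_{ii}\big|\le\|H_*v_i\|\,\|\Delta v_i\|\le\epsilon\|\Delta v_i\|.$$

It follows that

$$\big\|[H_*,H^L]\big\|_F^2=\sum_{i\ne j}(h_i^L-h_j^L)^2(H_*)_{ij}^2\le4\sum_ih_i^{2L}o_i^2\le4\epsilon^2\|H^{L-1}\Delta\|_F^2.$$

Substitute the two bounds into (5). ∎

**Proof of Theorem 3.2 under condition 1.** If no $C_0$ works, there is a sequence of counterexamples with $L/n\to0$ and $d/n\to\gamma\le1/20$. We show that (★) holds far enough along any such sequence. All estimates below are uniform in $D$.

*Typical prompts.* We have $2\sqrt\gamma/(1+\gamma)\le\sqrt{80}/21<3/7$. By Lemma A.1 and (W1), the event $\mathcal E=\{\|H_*\|\le3/7\}$ eventually has probability at least $1-e^{-cn}$, for some fixed $c>0$. Eventually $a_*\le8/7$, so $S\succeq I/2$ on $\mathcal E$. Lemma 4.3 and (3) give

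$$\mathbb E\big[|\langle Y,\dot Y\rangle|\,1_{\mathcal E}\big]\le\tfrac9{10}\dot T.\tag{6}$$

*Atypical prompts.* Put $\omega=\|D\|_F^2(1+\|D\|)^{2L-2}$. On the segment from $a_*I$ to $B$ we have $\|M\|\le(1+\|D\|)(1+2\|S\|)$. So the derivative of $Y$ along the segment has Frobenius norm at most $L\sqrt\omega\,(1+2\|S\|)^L$. The same bound holds for $Y$, which vanishes at $a_*I$. By (W1), $\mathbb E(1+2\|S\|)^{4L}=e^{O(L)}$. Cauchy–Schwarz now gives

$$\mathbb E\big[|\langle Y,\dot Y\rangle|\,1_{\mathcal E^c}\big]\le e^{-cn/2+o(n)}\,\omega.\tag{7}$$

*Comparison with $\dot T$.* We claim that

$$\dot T\ge e^{-cn/4-o(n)}\,\omega.\tag{8}$$

Suppose first that $\|D\|\ge4$. On $\mathcal E$ we have $\|\Delta\|\ge\|D\|/2$. Let $v$ be a unit eigenvector of $H$ whose eigenvalue $h$ has the largest modulus. Both $|h|$ and $\|\Delta v\|$ are at least $\|\Delta\|-6/7\ge\|D\|/4$. Hence on $\mathcal E$,

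$$\|H^{L-1}\Delta\|_F^2\ge(\|D\|/4)^{2L}\ge\frac{\omega}{d\,25^L},$$

and (3) gives (8).

Suppose next that $\|D\|<4$, so that $\omega\le25^L\|D\|_F^2$. Since $R$ commutes with $H_*$, on $\mathcal E$ we have $\|H_*^{L-1}\Delta\|_F\ge\frac12\|H_*^{L-1}D\|_F$. The matrix $\mathbb E[H_*^{2L-2}1_{\mathcal E}]$ is a multiple of $I$. Applying Jensen's inequality to its $(1,1)$ entry, we obtain from (3)

$$\dot T\ge\tfrac14\|D\|_F^2\;\mathbb E\big[(1-a_*S_{11})^{2L-2}1_{\mathcal E}\big].$$

The variable $nS_{11}$ is $\chi^2_n$. By Cramér's theorem, there is a fixed $\delta\in(0,1)$ for which both $\{S_{11}\ge1+\delta\}$ and $\{S_{11}\le1-\delta\}$ eventually have probability at least $e^{-cn/4}$. On one of these events, $|1-a_*S_{11}|\ge\delta$. So the last expectation is at least $\delta^{2L}(e^{-cn/4}-e^{-cn})$, which proves (8).

*Conclusion.* Since $\dot N=\mathbb E\langle Y,\dot Y\rangle$, inequalities (6)–(8) eventually give $|\dot N|\le\frac{12}{13}\dot T$ for all $D$. That is,

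$$\tfrac1{13}\dot T\le\dot F\le\tfrac{25}{13}\dot T.$$

Integrate the upper bound along the ray and use convexity of $T$:

$$\operatorname{gap}(A)\le\tfrac{25}{13}\big(T(B)-T(a_*I)\big)\le\tfrac{25}{13}\dot T\le25\dot F.\qquad∎$$

### A.4 Short contexts and odd depth

**Proof of Theorem 3.2 under condition 2.** Fix an odd $L$. In this proof, $o(1)$ refers to $\eta=n/d\to0$.

*Reduction.* Polar decomposition of the whitened data gives $S=\frac dnUWU^\top$. Here $U\in\mathbb R^{d\times n}$ has orthonormal columns, and $W$ is an independent $n\times n$ Wishart matrix with $d$ samples. Complete $U$ to an orthogonal matrix $[U,U_\perp]$, and put

$$B'=\tfrac dnU^\top BU,\qquad B''=\tfrac dnU_\perp^\top DU,\qquad \psi(x)=\sum_{k=0}^{L-1}x^k,\qquad V=W\psi(I-B'W).$$

The matrix $V$ is symmetric. In the new basis,

$$M^L=\begin{bmatrix}(I-B'W)^L&0\\-B''V&I\end{bmatrix}.$$

Consequently

$$F(B)=d-n+\mathbb E_UF'(B')+F_{\rm out},\qquad F_{\rm out}=\mathbb E\operatorname{tr}(B''V^2B''^\top),$$

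where $F'$ is the loss with $n$ and $d$ exchanged. Taking $B$ scalar shows that the optimal step size of $F'$ is $a_*'=\frac dna_*$. By Lemma A.1, $a'_*=1+o(1)$.

For small $\eta$, Section A.3 proves (★) for $F'$. It remains to show $\dot F_{\rm out}\ge F_{\rm out}$. Write $B'=a_*'I-\Xi$. Both $\Xi$ and $B''$ are linear in $D$, so it suffices to prove that, for every symmetric $\Xi$,

$$\mathbb E_W\big[V^2+(V^2)^{\boldsymbol\cdot}\,\big]\succeq0.\tag{9}$$

Here the dot multiplies each term by its degree in $\Xi$. For $L=1$, (9) is immediate. Let $L\ge3$ and $p=2L-2$.

*The scalar case.* The polynomial $\pi=\psi\cdot(\psi+2x\psi')$ has degree $p$ and is positive for $x\ge0$. For $x=-y<0$, oddness of $L$ gives

$$\psi=\frac{1+y^L}{1+y}>0,\qquad \psi+2x\psi'=\frac{1-y+(2L+1)y^L+(2L-1)y^{L+1}}{(1+y)^2}>0.$$

Hence $\pi(x)\ge c_L(1+x^p)$ on $\mathbb R$, for some $c_L>0$.

*The matrix case.* By rotation invariance, assume $\Xi=\operatorname{diag}(\xi_i)$. The matrix in (9) is then diagonal, by invariance under sign changes. Apply (W3) to $W$, with $e_ie_i^\top$ as one of the deterministic matrices. The $i$-th diagonal entry is a sum of boundedly many terms, with bounded coefficients, of the form

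$$d^{-j}\,\xi_i^{m_0}\prod_{l=1}^b\tfrac1d\operatorname{tr}\Xi^{m_l},\qquad j,b,m_l\ge0,\qquad m_0+\dots+m_b\le p.$$

Set $\Theta^p=1+\xi_i^p+\frac1d\operatorname{tr}\Xi^p$. Hölder's inequality gives $|\frac1d\operatorname{tr}\Xi^m|\le\eta^{1-m/p}\Theta^m$, and $1/d\le\eta$. So each term is at most $\eta^{1/p}\Theta^p$ in modulus, with two exceptions.

- The trivial pairings replace $W$ by $I$. Their total is $\pi(\xi_i)+o(1)\Theta^p$.
- The terms with $j=0$, $b=1$ and $m_1=p$ equal $\frac1d\operatorname{tr}\Xi^p$. They come only from the top-degree part $(p+1)\big(W(\Xi W)^{L-1}\big)^2$, so each has coefficient $p+1$. At least one occurs: pair the inner factors $W$ trivially and use $\mathbb E[W\Xi^pW]=(1+\frac1d)\Xi^p+\frac1d(\operatorname{tr}\Xi^p)I$.

The entry is therefore at least $(\min\{c_L,1\}-o(1))\Theta^p$, uniformly in $\Xi$ and $i$. This proves (9) for small $\eta$. ∎

### A.5 Convergence of the gradient flow

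**Proof of Theorem 3.3.** Theorem 3.1 gives $\|A-A^{\rm opt}\|_F^2\le4d\,\sigma^{-2}\operatorname{gap}(A)^{1/L}$. Together with (★) and Cauchy–Schwarz, this proves gradient dominance.

The flow stays symmetric by Lemma 4.1, so (★) gives

$$\frac d{dt}\|A-A^{\rm opt}\|_F^2\le-\frac2{25}\operatorname{gap}(A).$$

By (4), the distance decays exponentially. Integrating the same inequality, and using that the gap is nonincreasing, gives the $1/t$ bound. For $L\ge2$, gradient dominance gives

$$\frac d{dt}\operatorname{gap}^{-(L-1)/L}\ge\frac{\sigma^2}{5000\,d}$$

as long as the gap is positive. This is the last bound. ∎

**Proof of Theorem 4.5.** The identity $\mathcal L(A)=\mathbb E\|M^L\|_F^2$ uses only second moments. Use the notation of Section 4 with $1$ in place of $a_*$. For a fixed $S$, put

$$f=\|M^L\|_F^2,\quad \tau=\operatorname{tr}H^{2L},\quad \tau_*=\operatorname{tr}H_*^{2L},\quad \ell=2L\operatorname{tr}(H_*^{2L-1}\Delta).$$

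Lemmas 4.2 and 4.3 give $\dot f\ge\dot\tau-\frac13(\dot\tau-\ell)$. Convexity gives $\dot\tau\ge\tau-\tau_*$. Hölder's and Young's inequalities give $\ell\ge-\tau-(4L-1)\tau_*$. Also $f=\|R^{-1}H^LR\|_F^2\le\frac53\tau$. Therefore

$$\dot f\ge\tfrac13\tau-\tfrac{4L+1}3\tau_*\ge\tfrac15(f-9L\tau_*).$$

Take expectations, noting that $\mathbb E\tau_*=\mathcal L({\Sigma^*}^{-1})\le d\,16^{-L}$. Then integrate $\frac d{dt}\|A-{\Sigma^*}^{-1}\|_F^2=-2\,\mathbb E\dot f$ as in the previous proof. ∎

## Appendix B. Spurious Local Minima

Fix $\gamma>1$. Put $r=\sqrt\gamma$, $a_0=1/(1+\gamma)$ and $\beta=r+1/r>2$. We parametrize $B=a_0(I+rG)$ with $G\in\mathbb R^{d\times d}$ arbitrary.

### B.1 The cost of a low-rank perturbation

By (W3), there is a polynomial $\mathcal P$, depending only on $L$ and $\gamma$, such that

$$F=n\,\mathcal P\big(\tfrac dn,\tfrac1n,(\tau_w)_w\big),\qquad\tau_w=\tfrac1n\operatorname{tr}w(G,G^\top).\tag{10}$$

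Here $w$ ranges over nonempty words of length at most $2L$. Define

$$\Gamma(G)=\sum_w\frac{\partial\mathcal P}{\partial\tau_w}(\gamma,0,0)\,\operatorname{tr}w(G,G^\top).$$

If $G$ is a fixed $m\times m$ matrix padded with zeros, then $F(B)-F(a_0I)\to\Gamma(G)$ as $n\to\infty$ with $d/n\to\gamma$.

We compute this limit in a second way. Let $J$ be the Jacobi matrix of $\mu_\gamma$. It is the symmetric tridiagonal operator on $\ell^2(\{0,1,\dots\})$ with $J_{00}=1$, all other diagonal entries $1+\gamma$, and off-diagonal entries $r$. It satisfies $(J^k)_{00}=\int\lambda^kd\mu_\gamma$.

Conditionally on the spectrum of $S$, the entry $(S^k)_{ab}$ has mean $\delta_{ab}\frac1d\operatorname{tr}S^k$ and variance $O(\|S\|^{2k}/d)$. By (W1) and (W2), the leading $m\times m$ block of $S^k$ therefore tends to $(J^k)_{00}I_m$ in every $L^p$. So in the limiting trace of any word that contains $G$ or $G^\top$, we may replace $S$ by $J\otimes I_m$ and $G$ by $e_0e_0^\top\otimes G$.

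For a scalar $s$, we have $I-a_0(I+rs\,e_0e_0^\top)J=-K(s)/\beta$, where

$$K(s)=\begin{bmatrix}s-r&1+rs&&\\1&0&1&\\&1&0&\ddots\\&&\ddots&\ddots\end{bmatrix}.$$

Let $\mathsf M(s)$ be the block of $(-K(s)/\beta)^L$ with indices $0,\dots,L$. Entries outside this block do not depend on $s$. The entries of $\mathsf M$ are real polynomials. We have shown that, for every $m$ and every real $m\times m$ matrix $G$,

$$\Gamma(G)=\sum_{a,b=0}^L\|\mathsf M_{ab}(G)\|_F^2-m\,g(0),\qquad g(s):=\|\mathsf M(s)\|_F^2\quad(s\in\mathbb C).\tag{11}$$

The map $\mathsf M$ is injective, because $\mathsf M_{0L}(s)=(-\beta)^{-L}(1+rs)$.

Next take $G=\alpha I_d$ with $\alpha$ real. By (W2),

$$\Phi(\alpha):=\mathcal P\big(\gamma,0,(\gamma\alpha^{|w|})_w\big)=\gamma\int\big(1-a_0(1+r\alpha)\lambda\big)^{2L}d\mu_\gamma.$$

As in Lemma A.1, $\Phi'(0)=0$ and $\Phi''(0)>0$. The derivative of $g$ at $0$ along the real axis is $\Phi'(0)/\gamma=0$. Since $g(\bar s)=g(s)$, the point $0$ is critical for $g$ on $\mathbb C$.

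### B.2 A second well

Call $s$ a *well* if it is a nondegenerate local minimum of $g$ on $\mathbb C$. With the inner product conjugate-linear in its first argument, this means

$$\langle\mathsf M(s),\mathsf M'(s)\rangle=0,\qquad\|\mathsf M'(s)\|_F^2>|\langle\mathsf M(s),\mathsf M''(s)\rangle|.\tag{12}$$

**Lemma B.1.** *Let $L\ge2$, and suppose that $L$ is large enough given $\gamma$, or $\gamma$ is large enough given $L$. Then $0$ is a well, and there is another well $s_0$ with $g(s_0)>g(0)$. If $L$ is even, $s_0$ is real and positive.*

**Proof.** In both cases we find locally uniform limits of the holomorphic map $\mathsf M$, after rescaling. Derivatives then converge too. So each nondegenerate minimum of the limit of $g$ gives a unique nearby well. If that minimum is real, the well is real, by uniqueness and $g(\bar s)=g(s)$.

*Large $L$.* The operator $K(s)$ is a rank-one perturbation of an operator with spectrum $[-2,2]$. Its spectrum outside this interval consists of isolated eigenvalues. Write such an eigenvalue as $z+1/z$ with $|z|>1$. The rows $k\ge1$ force its eigenvector to be $v=(z^{-k})_{k\ge0}$, and row $0$ then reads $(z-s)(z+r)=0$. The left eigenvector and the spectral projection are

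$$\ell=(1+rs)v-rs\,e_0,\qquad \Pi=\frac{v\ell^\top}{\ell^\top v},\qquad\text{with }\ \ell^\top v=\frac{z^2+rs}{z^2-1}.$$

Write $\Pi_-(s)$ for the projection with $z=-r$. When $|s|>1$, write $\Pi_+(s)$ for the one with $z=s$. For $s$ near $0$ or $r$ we have $\ell^\top v\ne0$, so these eigenvalues are simple. The contour formula for the remaining spectrum gives, uniformly for $s$ in a small disc around either point,

$$(-K(s)/\beta)^L=\Pi_-(s)+1_{\{|s|>1\}}\Big(-\frac{s+1/s}\beta\Big)^L\Pi_+(s)+O(e^{-cL}).$$

The error is in operator norm. On a block of size $L+1$ it also tends to zero in Frobenius norm.

Near $0$ we get

$$g(s)\to\|\Pi_-(s)\|_F^2=1+\frac{(\gamma-1)|s|^2}{|r+s|^2}.$$

So the critical point $0$ is a well for large $L$, and $g(0)\to1$.

Near $r$, put $s=r+\zeta/L$ and $\kappa=(1-1/\gamma)/\beta>0$. Along $L$ of fixed parity,

$$\mathsf M(s)\to\Pi_-+(-1)^Le^{\kappa\zeta}\,\Pi_+,$$

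with both projections evaluated at $r$. At that point the two normalizations $\ell^\top v$ are equal, while

$$v_+^\top v_-=\frac\gamma{1+\gamma},\qquad\ell_+^\top\ell_-=-\gamma.$$

Hence $\varphi=-\langle\Pi_-,\Pi_+\rangle/\|\Pi_+\|_F^2$ is positive. The limit of $g$ is a constant plus

$$\|\Pi_+\|_F^2\,\big|(-1)^Le^{\kappa\zeta}-\varphi\big|^2.$$

It has a nondegenerate minimum at $\kappa\zeta=\log\varphi$ for even $L$, and at $\kappa\zeta=\log\varphi+i\pi$ for odd $L$. There the limiting operator has eigenvalues $1$ and $\varphi$. Thus $g(s_0)\ge1+\varphi^2-o(1)>g(0)$.

*Large $\gamma$.* Put $s=r\zeta$ and $\Lambda=\operatorname{diag}(r,1,1,\dots)$. As $r\to\infty$,

$$\Lambda^{-1}K(r\zeta)\Lambda/\beta\ \to\ \begin{bmatrix}\zeta-1&\zeta\\1&0\end{bmatrix}\oplus0.$$

The $2\times2$ block has eigenvalues $\zeta$ and $-1$. Taking its $L$-th power and undoing the conjugation gives

$$\frac{\mathsf M(r\zeta)}r\to\zeta\,\frac{(-\zeta)^L-1}{\zeta+1}\;e_0e_1^\top.$$

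The scalar factor has simple zeros at $0$ and at every $\zeta_0\ne-1$ with $(-\zeta_0)^L=1$. For even $L$ we choose $\zeta_0=1$. Simple zeros are nondegenerate minima of the squared modulus, so we obtain both wells. At $\zeta_0$, the $L$-th power of the negative of the $2\times2$ block is $I_2$. So two diagonal entries of $\mathsf M(s_0)$ tend to $1$, and $g(s_0)\ge2-o(1)$. On the other hand, $I-a_0J\to e_0e_0^\top$, so $g(0)\to1$. ∎

**Lemma B.2.** *There is $c>0$, independent of the dimension, with the following property. Let $G_0$ be a real normal matrix with eigenvalues in $\{0,s_0,\bar s_0\}$, and let $\mathcal T_0=\{[G_0,\Omega]:\Omega\text{ real and skew-symmetric}\}$. Then $\nabla^2\Gamma(G_0)[V,V]\ge c\|V\|_F^2$ for every real $V\perp\mathcal T_0$.*

**Proof.** The right side of (11) extends to a unitarily invariant function of complex matrices. Work in a unitary basis in which $G_0=\operatorname{diag}(z_i)$. With brackets denoting divided differences, the part of $\Gamma(G_0+V)$ that is quadratic in $V$ equals

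$$\sum_{i,j}\|\mathsf M[z_i,z_j]\|_F^2\,|V_{ij}|^2+2\operatorname{Re}\sum_{i,j}\big\langle\mathsf M(z_i),\mathsf M[z_i,z_i,z_j]\big\rangle V_{ij}V_{ji}.$$

Group the terms by unordered pairs $\{i,j\}$. If $z_i=z_j$, their sum is positive definite in $(V_{ij},V_{ji})$, by the inequality in (12).

If $z_i\ne z_j$, write $V_{ij}=(z_i-z_j)\Omega_{ij}$ and $V_{ji}=(z_j-z_i)\Omega_{ji}$. Use the equality in (12) and

$$\mathsf M[z_i,z_i,z_j]=\frac{\mathsf M[z_i,z_j]-\mathsf M'(z_i)}{z_j-z_i}.$$

The sum for this pair becomes

$$\|\mathsf M(z_i)-\mathsf M(z_j)\|_F^2\;\big|\Omega_{ij}+\overline{\Omega_{ji}}\big|^2.$$

The coefficient is positive because $\mathsf M$ is injective.

Only finitely many coefficients occur. So the quadratic form is at least a constant times the squared distance from $V$ to $\{[G_0,\Omega]:\Omega\text{ skew-Hermitian}\}$. In the original real basis, the real parts of these matrices lie in $\mathcal T_0$. For real $V\perp\mathcal T_0$, that distance is therefore $\|V\|_F$. ∎

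### B.3 Proof of Theorem 3.4

We place a small constant fraction of the eigenvalues in the second well. Let $m\ge2$ be even and $\theta=m/n$. Below, $o(1)$ refers to the limit $(\theta,d/n,1/n)\to(0,\gamma,0)$. We regard $F$ as a function of $G$.

*A critical point.* Consider the linear space $\mathcal F$ of matrices

$$G_{\alpha,s}=sI_m\oplus\alpha I_{d-m},\qquad\alpha\in\mathbb R.$$

If $s_0$ is real, $s$ ranges over $\mathbb R$. Otherwise $s$ ranges over $\mathbb C$ and acts by multiplication on $\mathbb R^m=\mathbb C^{m/2}$. The space $\mathcal F$ is the commutant of the group $O(m)\times O(d-m)$ in the first case, and of $U(m/2)\times O(d-m)$ in the second. Hence at a point of $\mathcal F$, the gradient of any function invariant under orthogonal conjugation lies in $\mathcal F$. In particular, critical points of $F|_{\mathcal F}$ are critical points of $F$.

On $\mathcal F$ we have $\tau_w=(d/n-\theta)\alpha^{|w|}+\theta\operatorname{Re}w(s,\bar s)$. So (10) takes the form

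$$F/n=\Psi_0(\alpha)+\theta\,\Psi_1(\alpha,s).$$

Here $n\Psi_0(\alpha)$ is the loss at $G=\alpha I$, and both functions are polynomial in their arguments and in $(\theta,d/n,1/n)$. At the limit $(0,\gamma,0)$, we have $\Psi_0=\Phi$ and, by (11), $\Psi_1(0,s)=g(s)-g(0)$.

Thus at the limit, the equations

$$\partial_\alpha(\Psi_0+\theta\Psi_1)=0,\qquad\nabla_s\Psi_1=0$$

are solved by $(0,s_0)$. Their Jacobian there is block triangular, with invertible diagonal blocks $\Phi''(0)$ and $\nabla^2g(s_0)$. The implicit function theorem gives a critical point $G^\circ=G_{\alpha,s}$ with $(\alpha,s)=(0,s_0)+o(1)$. Since $n\Psi_0(\alpha)\ge\mathcal L(A^{\rm opt})$, its loss satisfies

$$F(G^\circ)\ge\mathcal L(A^{\rm opt})+m\big(g(s_0)-g(0)-o(1)\big).\tag{13}$$

*The Hessian.* In the coordinates $(\alpha,s)$, the Hessian of $F/n$ on $\mathcal F$ is

$$\begin{bmatrix}\Phi''(0)+o(1)&O(\theta)\\O(\theta)&\theta\,(\nabla^2g(s_0)+o(1))\end{bmatrix}.$$

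It is positive definite near the limit. Averaging over the group shows that the full Hessian has no cross terms between $\mathcal F$ and $\mathcal F^\perp$.

For $V\perp\mathcal F$, the first derivative of every $\tau_w$ in the direction $V$ vanishes. The chain rule in (10) then gives

$$\nabla^2F(G^\circ)[V,V]=\sum_w\frac{\partial\mathcal P}{\partial\tau_w}\,\nabla^2(\operatorname{tr}w)(G^\circ)[V,V]=\nabla^2\Gamma(G_0)[V,V]+o(1)\|V\|_F^2,$$

where $G_0=G_{0,s_0}$. The error is uniform in the dimension, because every $\tau_w$ is $o(1)$ and $\|G^\circ-G_0\|=o(1)$ in operator norm.

The algebra $\mathcal F$ is commutative and closed under transposition, so $\mathcal F\perp\mathcal T_0$. By Lemma B.2, the Hessian at $G^\circ$ is therefore positive definite on all of $\mathcal T_0^\perp$.

Let $\mathcal O=\{OG^\circ O^\top:O\in O(d)\}$. This is a compact manifold of critical points, so the Hessian vanishes on its tangent space. That tangent space has the same dimension as $\mathcal T_0$, since $G^\circ$ and $G_0$ have the same commutant. It is thus a complement of $\mathcal T_0^\perp$. It follows that $F>F(G^\circ)$ on $\mathcal U\setminus\mathcal O$, for some compact neighborhood $\mathcal U$ of $\mathcal O$.

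*Conclusion.* Fix a small $\theta_0>0$ and take $m=2\lfloor\theta_0n/2\rfloor$. Let $A^\circ$ be the parameter corresponding to $G^\circ$. Since $\mathcal L(A,u)\ge\mathcal L(A)$, the point $(A^\circ,0)$ is a local minimum. By (13), its gap is at least $cd$.

On the boundary of $\mathcal U$ we have $F\ge F(G^\circ)+\varepsilon$ for some $\varepsilon>0$. A gradient flow that starts with $G$ inside $\mathcal U$ and with loss below $F(G^\circ)+\varepsilon$ can never cross this boundary. Its loss therefore stays at least $F(G^\circ)$.

Finally, if $L$ is even, then $s>0$ and $\alpha$ is small. So $a_0(I+rG^\circ)$, and hence $A^\circ$, is symmetric and positive definite. ∎
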